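\documentclass{article}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}
\usepackage{mathtools,amsmath,amsthm,amssymb,dsfont}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem*{assum*}{Assumption}
\newtheorem*{hyp*}{Hypothesis}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\indic}{\mathds{1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cut}[1]{\lVert #1\rVert_{\square}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\behavior}{\pi^{\beta}}
\newcommand{\pihat}{\widehat{\pi}}
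\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\nuhat}{\widehat{\nu}}
\newcommand{\ME}{\mathtt{ME}}
\DeclareMathOperator{\subopt}{SubOpt}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\agr}{agr}

\title{The Computational Price of Offline Reinforcement Learning\\ with Low-Rank Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study offline policy optimization in an MDP with $n$ states, $n$ actions and a latent low-rank structure. The goal is to compete with every policy whose state distribution and action distribution are each covered by the data, even if the policy never visits a logged state-action pair. When logged states and actions are weakly correlated, we determine how the sample complexity grows with $n$. With unlimited computation, order $n$ trajectories are necessary and sufficient. We give a polynomial-time algorithm that uses order $n^{3/2}$ trajectories. We prove that no polynomial-time algorithm has a smaller exponent, assuming that noisy $3$-sparse linear equations over finite fields are pseudorandom. Any one of these policies can be evaluated in polynomial time from order $n$ trajectories, so the gap is specific to optimization. We further show that order $n$ trajectories suffice in polynomial time at the price of a factor exponential in the horizon, and that such a factor is unavoidable under the same assumption. Our algorithms need no features, no incoherence condition and no knowledge of the behavior policy.
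\end{abstract}

\section{Introduction}

In offline Reinforcement Learning (RL), an agent must choose a policy using only trajectories logged by a behavior policy. The usual aim is to compete with every policy that the data covers, and the usual method is pessimism, which steers the agent away from policies whose value is uncertain. In tabular and linear models, pessimism costs little more computation than policy evaluation~\cite{jin2021,rashidinejad2021}; see also~\cite{zheng2026}. Without known features, however, the standard notion of coverage requires the behavior policy to try every state-action pair that the comparator uses.

Xi, Yu and Chen~\cite{xi2023} showed that this requirement can be dropped for policy evaluation when the $Q$ functions are low-rank as state-by-action matrices. Their result for policy optimization is more limited in two ways. First, it concerns policies whose occupancy measures are close to those of the behavior policy in operator norm. As the rewards are low-rank, H\"older's inequality shows that the behavior policy itself meets the resulting guarantee. Second, as they point out, checking that a candidate is close in this sense requires the transition dynamics. The version that can be implemented shrinks the candidate set by a factor exponential in the horizon. Can low-rank structure be used to find a policy that is far from the behavior policy and much better? Is the difficulty of checking coverage intrinsic?

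We answer both questions in their model. Call a policy \emph{marginally covered} if its state distribution and its action distribution are each at most $C$ times those of the data. Such a policy can be deterministic and disjoint from the support of the data. Let $\lambda$ measure how far the logged state-action distribution is from the product of its marginals. With $n$ states and actions, rank $d$, horizon $H$ and $K$ trajectories, we ask for suboptimality
\begin{equation}\label{eq:goal}
(2CdH)^{c}\,\big(\lambda+n^{\alpha}/K\big)^{1/c}
\end{equation}
relative to all marginally covered policies, where $c$ is a constant. Our results are as follows.
\begin{itemize}
\item With unlimited computation, the best exponent is $\alpha=1$ (Theorem~\ref{thm:stat}).
\item A polynomial-time algorithm attains $\alpha=3/2$ (Theorem~\ref{thm:poly}).
\item If noisy 3-LIN is hard, no polynomial-time algorithm attains any $\alpha<3/2$ (Theorem~\ref{thm:hard}). This holds even when the optimal policy is marginally covered with $C=2$ and the rewards and behavior policy are known.
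\item Polynomial time and linear dependence on $n$ can be had together if $\lambda+n/K$ is exponentially small in $H$ (Theorem~\ref{thm:linear}). Theorem~\ref{thm:hard} shows that the exponential dependence is necessary.
\end{itemize}

The main challenge is that the learner does not know which policies are covered. Low-rank matrix estimation can back up any given value function from order $n$ samples, but it cannot tell us whether a policy drifts into some small, unknown set of states. Our lower bound builds an MDP in which this drift happens a little at each step, while the logged transitions look uniformly random to every efficient observer. Our algorithm relies on the fact that with $n^{3/2}$ samples, order $n$ state-action pairs are observed twice. These repetitions are enough to find the latent subspace of the transition kernel.

Earlier algorithms for low-rank $Q$ functions use a generative model together with anchors or incoherence~\cite{shah2020,sam2023}. Jedra et al.~\cite{jedra2024} treat contextual bandits in which every entry can be sampled, with bounds depending on incoherence and the condition number. Simchowitz et al.~\cite{simchowitz2023} study coverage of marginals in bilinear regression. General pessimistic methods~\cite{xie2021,uehara2022,liu2026} give statistical guarantees by searching over a function or model class, which is nonconvex here. Theorem~\ref{thm:stat} is in their spirit and serves as our baseline. Computational lower bounds are known for online RL~\cite{kane2022,golowich2024}, the latter based on noisy parities. The exponent $3/2$ and its link to noisy 3-XOR are familiar from tensor completion~\cite{barak2016,montanari2018}. Those results do not settle our problem: the transition tensor is low-rank in only one mode, and a good policy might be found without estimating it.

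We also borrow several tools. These are the max norm analysis of completion on expanders~\cite{heiman2014}, the rank-based decoupling inequality of~\cite{russo2016}, linear programs over bounded density ratios~\cite{zhan2022,ozdaglar2023}, double sampling~\cite{baird1995}, the Fantope relaxation~\cite{vu2013} and barycentric spanners~\cite{awerbuch2008}.

\section{Problem Setup}

\subsection{MDP with Low-Rank Structure}

The MDP has $S$ states, $A$ actions, horizon $H$, rewards $r_t\in[0,1]^{S\times A}$, transition kernels $P_t$ and a known initial distribution $\mu_1$. We put $n=\max\{S,A\}$. A policy $\pi$ has expected total reward $J^\pi$ and state-action occupancy measures $d_t^\pi$. The state and action marginals of $d_t^\pi$ are $\mu_t^\pi$ and $\nu_t^\pi$. We work throughout with the model of~\cite{xi2023}, up to a factor of two in the definition of $d$.

\begin{assum*}
For every $t$, the matrix $r_t$ has rank at most $d$, and $P_t$ has one of the forms
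\[
\text{(i)}\ \ P_t(s'\vert s,a)=\textstyle\sum_{i=1}^d u_{t,i}(s',s)\,w_{t,i}(a),\qquad
\text{(ii)}\ \ P_t(s'\vert s,a)=\textstyle\sum_{i=1}^d u_{t,i}(s)\,w_{t,i}(s',a).
\]
\end{assum*}

The learner knows $d$, but neither the factors nor which form holds. For $V\in\R^S$, let $P_tV$ be the matrix with entries $\sum_{s'}P_t(s'\vert s,a)V(s')$. Under either form, its rank is at most $d$. We set $P_HV=0$ and $\cV=[-1,1]^S$.

\subsection{Offline Dataset}

We observe $K$ independent trajectories $\{(s_t^k,a_t^k,r_t^k)\}_{t\in[H]}$ of a Markov behavior policy $\behavior$. As in~\cite{xi2023}, rewards are observed exactly. Write $p_t=d_t^{\behavior}$, and let $\mu_t,\nu_t$ be its marginals. Let $\muhat_t,\nuhat_t$ be the empirical marginals and $\rho_t=\muhat_t\nuhat_t^\top$ their product. We summarize step $t$ of the data by the matrices
\[
R_t=\frac1K\sum_{k}r_t^k\,e_{s_t^k}e_{a_t^k}^\top,\qquad
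T_t(V)=\frac1K\sum_k V(s_{t+1}^k)\,e_{s_t^k}e_{a_t^k}^\top,
\]
with $T_H=0$.

\subsection{Notation and Marginal Coverage}

We write $\norm{\cdot}_{\mathrm{op}}$, $\norm{\cdot}_*$ and $\norm{\cdot}_F$ for the operator, nuclear and Frobenius norms. The norms $\norm{\cdot}_1,\norm{\cdot}_\infty$ and the product $\circ$ are entrywise. The symbol $\lesssim$ hides absolute constants. The max norm $\norm M_{\max}$ is the least value of $\max_i\norm{u_i}_2\max_j\norm{v_j}_2$ over factorizations $M_{ij}=\ip{u_i,v_j}$. Its dual norm is $\cut E=\max\{\ip{E,M}:\norm M_{\max}\le1\}$. Both can be expressed by semidefinite programs. We use the standard inequalities~\cite{linial2007}
\begin{equation}\label{eq:max}
\norm M_\infty\le\norm M_{\max}\le\sqrt{\rank M}\,\norm M_\infty,\qquad
\norm{M\circ M'}_{\max}\le\norm M_{\max}\norm{M'}_{\max}.
\end{equation}
By duality, $\cut E\le\norm E_1$ and $\cut{E\circ M}\le\cut E\norm M_{\max}$. Grothendieck's inequality (see~\cite{alon2006}) gives
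\begin{equation}\label{eq:groth}
\max_{f,f'}f^\top Ef'\le\cut E\le2\max_{f,f'}f^\top Ef',
\end{equation}
where $f,f'$ range over sign vectors.

\begin{defn}[Marginal concentrability]
For a policy $\pi$, let $C_{\mathrm m}^\pi$ be the least $C$ such that $\mu_t^\pi\le C\mu_t$ and $\nu_t^\pi\le C\nu_t$ for all $t$. For $C\ge1$, let
\[
\subopt_C(\pihat)=\sup_{\pi:\,C_{\mathrm m}^\pi\le C}\big(J^\pi-J^{\pihat}\big)_+ .
\]
\end{defn}

\begin{defn}[Product discrepancy]
The data has product discrepancy at most $\lambda$ if $\cut{p_t-\mu_t\nu_t^\top}\le\lambda$ for all $t$.
\end{defn}

The coefficient $C_{\mathrm m}^\pi$ never exceeds the usual concentrability coefficient, and it can equal $1$ when the latter is infinite. Since $\norm M_*\le\sqrt{SA}\norm M_{\max}$, we may take $\lambda=\sqrt{SA}\max_t\norm{p_t-\mu_t\nu_t^\top}_{\mathrm{op}}$. This is the scaled empirical operator discrepancy of~\cite{xi2023}, measured against a product distribution instead of the comparator. It is zero if the behavior policy ignores the state, and small if it samples a few actions per state along an expander.

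Some condition of this kind is needed. Split the states and the actions into two halves each, log only the two diagonal blocks, and give them reward $1/2$. The reward on the other blocks may be $0$ or $1$. No amount of data then gives expected $\subopt_1$ below $1/4$ in both cases.

The parameters $C$ and $\lambda$ are inputs to the learner. Our bounds are stated in terms of
\[
\delta_\alpha\coloneqq\sqrt d\,\lambda+\sqrt{n^\alpha/K}.
\]

\section{Algorithm}\label{sec:algo}

The algorithm estimates each $r_t$ by a matrix $\widehat r_t$ and each $P_t$ by a \emph{linear} map $\widehat P_t:\R^S\to\R^{S\times A}$. It then plans under constraints on the marginals. When the step $t$ is fixed we drop it from the notation and write
\[
\overline M=\diag(\muhat)^{1/2}\,M\,\diag(\nuhat)^{1/2}.
\]

\paragraph{Planning.} Let $\Omega_t(C)$ be the set of nonnegative $S\times A$ matrices $g$ with $g\one\le C\muhat_t$ and $g^\top\one\le C\nuhat_t$. Over $g_t\in\Omega_t(C)$, we maximize
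\begin{equation}\label{eq:lp}
\widehat F(g)=\sum_{t=1}^H\ip{g_t,\widehat r_t}-H\sum_{t=1}^H\max_{V\in[0,1]^S}\Big[\ip{g_t\one,V}-\ip{g_{t-1},\widehat P_{t-1}V}\Big].
\end{equation}
For $t=1$, the last inner product stands for $\ip{\mu_1,V}$. Because $\widehat P_{t-1}$ is linear, each inner maximum is a sum of positive parts, and~\eqref{eq:lp} is a linear program.

\paragraph{Matrix estimation.} Given a data matrix $T$, let $M'$ minimize $\cut{T-\rho\circ M'}$ subject to $\norm{M'}_{\max}\le\sqrt{2d}$. Let $\ME(T)$ be a matrix $M''$ of rank at most $2d$ minimizing $\norm{\overline{M''-M'}}_F$, found by a singular value decomposition. We set $\widehat r=\ME(R)$. The map $V\mapsto\ME(T(V))$ is accurate but nonlinear, so the transitions need a different estimator.

\paragraph{Collisions.} We first estimate the bilinear form $G(V,V')=\ip{\rho,PV\circ PV'}$. Write $(s_k,a_k,s_k')$ for the $k$th transition at this step, and let $n_0=\lceil\sqrt n\,\rceil+1$. Cut the visits to each state, in order, into groups of size $n_0$, and discard the remainder. A \emph{collision} is an ordered pair $k\ne l$ in the same group with $a_k=a_l$. For weights $\omega_{kl}\ge0$ on the collisions, let $p^\omega=\sum\omega_{kl}e_{s_k}e_{a_k}^\top$, and let $\omega_I$ be the total weight in group $I$. Let $\widehat\omega$ minimize
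\begin{equation}\label{eq:weights}
\Phi(\omega)=\cut{p^\omega-\rho}+\Big(n\sum_I\omega_I^2\Big)^{1/2},
\qquad\text{and set}\qquad
\widehat G(V,V')=\sum\widehat\omega_{kl}V(s_k')V'(s_l').
\end{equation}

\paragraph{Subspace estimation.} Next we look for a low-dimensional space of functions of the action that explains $\widehat G$. Let $D=\diag(\nuhat)$, and let $Y(V)$ be the entrywise quotient $T(V)/\rho$, with $0/0=0$. For a parameter $\kappa>0$, define the relaxed projections
\[
\mathcal Z=\Big\{Z\in\R^{A\times A}:\ Z\succeq0,\ \ \max_aZ_{aa}\le\kappa,\ \ D^{1/2}ZD^{1/2}\preceq I,\ \ \trace(DZ)\le d\Big\}.
\]
Let $\widehat G_Z(V,V')=\ip{T(V'),Y(V)DZ}$, which is linear in $Z$. Viewing bilinear forms as $S\times S$ matrices, we compute
\begin{equation}\label{eq:sdp}
\widehat Z\in\operatorname*{argmin}_{Z\in\mathcal Z}\cut{\widehat G-\widehat G_Z},\qquad \widehat PV=Y(V)D\widehat Z.
\end{equation}
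This program is designed for form (i). We also solve its mirror image, in which the current state and the action exchange roles, and keep the solution with the smaller objective value.

\begin{algorithm}[h]
\KwData{dataset, $\mu_1$, $d$, $C$ and $\kappa$.}
\KwResult{policy $\pihat$.}
\For{$t=1,\dots,H$}{
Matrix estimation: $\widehat r_t\gets\ME(R_t)$.\\
If $t<H$, compute $\widehat G$ by~\eqref{eq:weights} and $\widehat P_t$ by~\eqref{eq:sdp} or its mirror image.
}
Planning: $\widehat g\gets$ a maximizer of~\eqref{eq:lp}.\\
Output $\pihat_t(a\vert s)\propto\widehat g_t(s,a)$, acting arbitrarily where $\widehat g_t(s,\cdot)=0$.
\caption{Policy Optimization from Collisions}\label{alg:main}
\end{algorithm}

Every step is a singular value decomposition or a convex program of polynomial size. The analysis uses only feasibility and objective values, so solving the programs to inverse-polynomial accuracy is enough.

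\section{Analysis}

We first give the statistical baseline, and then matching upper and lower bounds for polynomial time.

\subsection{Unlimited computation}

Replace line 3 of Algorithm~\ref{alg:main} by exhaustive search. That is, let $\widehat P_t$ minimize $\sup_{V\in\cV}\cut{T_t(V)-\rho_t\circ\widehat P_tV}$ over all transition kernels of form (i) or (ii). The key observation is that the average of a low-rank error under a distribution is controlled by the two marginals of that distribution. The proof is in Appendix~\ref{app:stat}.

\begin{thm}[Unlimited computation]\label{thm:stat}
With exhaustive search, the output satisfies
\[
\E\subopt_C(\pihat)\lesssim CH^2d\,\delta_1^{1/2}.
\]
\end{thm}

\begin{rem*}
Evaluation needs no exhaustive search. For a given policy with $C_{\mathrm m}^\pi\le C$, the backward iteration of~\cite{xi2023} with our subroutine $\ME$ runs in polynomial time and has expected error $\lesssim CH^2d\,\delta_1^{1/2}$. We verify this at the end of Appendix~\ref{app:stat}.
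\end{rem*}

\subsection{Polynomial time}

To analyze Algorithm~\ref{alg:main} itself, we show that $\widehat G$ is uniformly close to $G$ and that a regularized projection onto the true factors nearly solves~\eqref{eq:sdp}. A small objective value then certifies $\widehat PV$ for all $V$ at once. The proof is in Appendix~\ref{app:poly}.

\begin{thm}[Polynomial time]\label{thm:poly}
Algorithm~\ref{alg:main} with $\kappa=d\,\delta_{3/2}^{-1/2}$ runs in polynomial time and satisfies
\[
\E\subopt_C(\pihat)\lesssim CH^2d\,\delta_{3/2}^{1/4}.
\]
\end{thm}

There are no logarithmic factors in this bound, and no dependence on singular values or on the smallest sampling probability.

\subsection{Computational lower bound}

An instance of noisy 3-LIN over $\F_q$ with $N$ variables is a list of independent equations. Each consists of a uniformly random ordered triple $(j_1,j_2,j_3)$ of distinct variables, uniformly random nonzero coefficients $c_1,c_2,c_3$, and a value $y$. In the \emph{null} case, $y$ is uniform. In the \emph{planted} case, $y=\sum_ic_ix_{j_i}+e$ for a common uniformly random secret $x\in\F_q^N$. The noise $e$ is uniform with probability $\theta$ and zero otherwise.

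\begin{hyp*}[Noisy 3-LIN]
Fix a prime $q$ and constants $\theta,\gamma\in(0,1)$. No randomized polynomial-time algorithm, given $\lfloor N^{3/2-\gamma}\rfloor$ equations, distinguishes the two cases with advantage $1/2$ for infinitely many $N$.
\end{hyp*}

For $q=2$, this is the usual conjecture on noisy 3-XOR, or sparse learning parity with noise; see~\cite{alekhnovich2003,bresler2026}. The problem over larger fields is considered in~\cite{dao2023,bresler2026}. For the associated refutation problem, sum-of-squares lower bounds reach the threshold $N^{3/2}$ over every alphabet, up to logarithmic factors~\cite{kothari2017}. We need only constant field size and constant noise rate.

Our hard MDP offers a choice between two branches. In both, the rewards favor the same deterministic policy. In the safe branch, this policy keeps the state uniform. In the other branch, it sets a hidden label of the state to zero, one block per step, and ends in a small hidden set where it suffers a loss. Creating a zero coordinate multiplies the rank of a step by $q$, whereas preserving one multiplies it only by $2$. The final set therefore has measure $d^{-\Omega(H)}$. The proof is in Appendix~\ref{app:hard}.

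\begin{thm}[Lower bound]\label{thm:hard}
Assume the noisy 3-LIN hypothesis. Fix $H\ge16$ and $\gamma\in(0,1/4)$. There is an infinite sequence of sizes $S=A=n$, with ranks $d=\Theta(\log^2n)$, for which the following holds in each of the two regimes
\begin{align*}
\text{(a)}&\quad K=\lfloor n^{3/2-\gamma}\rfloor,\quad\lambda=d^{-H/20};\\
\text{(b)}&\quad K=\lfloor n\,d^{H/7}\rfloor,\quad\ \lambda=n^{-1+\gamma}.
\end{align*}
For every randomized polynomial-time algorithm and all large $n$ in the sequence, there is an instance of product discrepancy at most $\lambda$, having an optimal policy $\pi^*$ with $C_{\mathrm m}^{\pi^*}\le2$, on which
\[
\E\big[J^{\pi^*}-J^{\pihat}\big]\ge1/20.
\]
The algorithm may be given the reward functions and the behavior policy. The statement also holds along a sequence with $d=n^{\Theta(\gamma/H)}$.
\end{thm}

In regime (a), the behavior policy has sparse support at one step. In regime (b), it is uniform over all but a vanishing fraction of the actions at every step. For a large constant $H$, the bound of Theorem~\ref{thm:stat} tends to zero in both regimes.

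\begin{corollary}\label{cor:exponent}
Say that an algorithm attains the exponent $\alpha$ if, for some constant $c$, the quantity $\E\subopt_C(\pihat)$ is at most~\eqref{eq:goal} on every instance. The least attainable exponent is $1$. Under the noisy 3-LIN hypothesis, the least exponent attainable in polynomial time is $3/2$.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:stat} and~\ref{thm:poly} give the upper bounds, and Section~\ref{sec:bandit} rules out $\alpha<1$. Given $\alpha<3/2$ and $c$, apply Theorem~\ref{thm:hard}(a) with $\gamma<3/2-\alpha$ and $H>20c^2$. Then~\eqref{eq:goal} is $O(d^{\,c-H/(20c)})$, which tends to zero, while the expected suboptimality is at least $1/20$.
\end{proof}

\subsection{Examples}

\subsubsection{Policies with Disjoint Support}

Let $S=A=n$ and suppose that each $\mu_t$ is uniform. Let the behavior policy choose uniformly among the neighbors of the state in an $m$-regular bipartite graph with second singular value at most $2\sqrt m$. Then we may take $\lambda=2/\sqrt m$. Theorem~\ref{thm:poly} gives expected suboptimality $\epsilon$ once
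\[
m\gtrsim d\,(CH^2d/\epsilon)^8\qquad\text{and}\qquad K\gtrsim n^{3/2}(CH^2d/\epsilon)^8 .
\]
The number of actions tried per state is independent of $n$. The comparators include every policy that matches states bijectively to actions and keeps $\mu_t^\pi\le C/n$, even if it uses no edge of the graph.

\subsubsection{Contextual Bandits}\label{sec:bandit}

When $H=1$ there are no transitions to estimate, so Algorithm~\ref{alg:main} attains the bound of Theorem~\ref{thm:stat} in polynomial time. Linear dependence on $n$ is already necessary here. Take $S=A=n$ even, uniform $p_1$, and $r(s,a)=\indic\{f(s)=w(a)\}$, where $w$ is a balanced Boolean function and the bits $f(s)$ are independent and fair. The rank is at most $2$. Playing a uniformly random action with $w(a)=f(s)$ is optimal and has $C_{\mathrm m}^\pi\le2$. If $K\le n/2$, half of the states are unseen, and every algorithm loses at least $1/4$ on average.

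\section{Off-policy Improvement from Linearly Many Trajectories}

With fewer than $n^{3/2}$ trajectories, we cannot hope to certify that the learned policy is marginally covered. We can still limit how fast its occupancy concentrates. Fix a parameter $L\ge\max\{C,2d\}$.

We first prune some states and actions. For $t<H$, let $\widehat B$ be the empirical joint distribution of $(a_t,s_{t+1})$. Minimize $\cut{\widehat B-B}$ over matrices of the form
\begin{equation}\label{eq:prune}
B(a,s')=\nuhat_t(a)\,\muhat_{t+1}(s')\,\ip{\phi(a),\psi(s')},\qquad
\E_{\nuhat_t}\norm\phi_2^2\le d,\quad\E_{\muhat_{t+1}}\norm\psi_2^2\le d.
\end{equation}
The vectors may have any dimension, so this is a semidefinite program. Prune $a$ at step $t$ if $\norm{\phi(a)}_2^2>L$, and prune $s'$ at step $t+1$ if $\norm{\psi(s')}_2^2>L$. Do the same with $(s_t,\muhat_t)$ in place of $(a_t,\nuhat_t)$. At each step, also prune the states and actions that were not observed. By Markov's inequality, the pruned states have $\muhat_t$-mass at most $3d/L$ and the pruned actions have $\nuhat_t$-mass at most $d/L$.

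\begin{algorithm}[h]
\KwData{dataset, $d$ and $L$.}
\KwResult{policy $\pihat$.}
Prune as described above, and set $\widehat V_{H+1}\gets0$.\\
\For{$t=H,H-1,\dots,1$}{
$\widehat Q_t\gets H\cdot\ME\big((R_t+T_t(\widehat V_{t+1}))/H\big)$, clipped entrywise to $[0,H-t+1]$.\\
Give each unpruned action $a$ the capacity $L\nuhat_t(a)$. Each unpruned state $s$ in turn assigns its mass $\muhat_t(s)$ to the remaining capacity, in decreasing order of $\widehat Q_t(s,\cdot)$. The proportions define $\pihat_t(\cdot\vert s)$.\\
$\widehat V_t(s)\gets\sum_a\pihat_t(a\vert s)\widehat Q_t(s,a)$ for unpruned $s$. For pruned $s$, set $\widehat V_t(s)\gets0$ and act arbitrarily.
}
\caption{Q Iteration with Capacities}\label{alg:capacity}
\end{algorithm}

The total capacity in Algorithm~\ref{alg:capacity} is at least $L-d\ge1$, so all mass is assigned. In Appendix~\ref{app:linear} we show that the density of the learned policy grows by at most a factor $dL^2$ per step, apart from a small remainder. This yields the following guarantee.

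\begin{thm}\label{thm:linear}
Algorithm~\ref{alg:capacity} runs in polynomial time and satisfies
\[
\E\subopt_C(\pihat)\lesssim\frac{CH^2d}{L}+H^2(dL^2)^H\delta_1^{1/2}.
\]
\end{thm}

For $\epsilon\le1/2$, taking $L$ of order $CH^2d/\epsilon$ gives suboptimality $\epsilon$ once $\lambda+n/K\le(CdH/\epsilon)^{-O(H)}$. Now fix $C=2$, a small $\epsilon$ and $H\ge16$, and consider $K\le n^{3/2-\gamma}$. Theorems~\ref{thm:hard} and~\ref{thm:linear} together show that the value of $\lambda+n/K$ needed in polynomial time is $d^{-\Theta(H)}$, whereas $d^{-O(1)}$ suffices statistically. An exponential factor in the horizon, such as the one met in~\cite{xi2023}, is thus a real feature of efficient policy optimization in this model. Its base need not depend on $S$ or $A$.

\section{Conclusion}

When logged states and actions are weakly correlated, low-rank structure lets an offline learner compete with every policy whose two marginals are covered. Evaluating such a policy, or finding one with unlimited computation, takes order $n$ trajectories. Finding one in polynomial time takes $n^{3/2}$ trajectories, up to a factor $n^{o(1)}$, under the noisy 3-LIN hypothesis.

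We have not optimized the powers of $C$, $d$, $H$ and $1/\epsilon$, and our bounds match only when $S$ and $A$ are comparable. For a nearly uniform behavior policy, Theorem~\ref{thm:hard}(b) gives a polynomial gap but does not determine its exponent. We leave these questions open.

\newpage
\appendix

\section{Proofs}

Since $\subopt_C\le H$, we may assume in each upper bound that the relevant $\delta_\alpha$ is at most $1$. We use two standard facts.

The first follows from symmetrization and the maximal inequality for Rademacher sums. Let $X_i$ be independent, and let $\mathcal F$ be a finite family of functions with $|\varphi(X_i)|\le U_i$ for all $\varphi\in\mathcal F$. Then
\begin{equation}\label{eq:maximal}
\E\max_{\varphi\in\mathcal F}\Big|\sum_i\big(\varphi(X_i)-\E\varphi(X_i)\big)\Big|\lesssim\Big(\log(2|\mathcal F|)\sum_i\E U_i^2\Big)^{1/2}.
\end{equation}

The second is that a finite family of vectors spanning a space of dimension at most $d$ has a \emph{spanner}. This is a subfamily of at most $d$ vectors in terms of which every member has coefficients in $[-1,1]$. A basis of maximum volume has this property by Cramer's rule~\cite{awerbuch2008}.

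\subsection{Proof of Theorem~\ref{thm:stat}}\label{app:stat}

We begin with four lemmas that are used again later. Let $\xi_t=\norm{\muhat_t-\mu_t}_1+\norm{\nuhat_t-\nu_t}_1$ and
\[
\eta_t=\max\Big\{\xi_t,\ \cut{R_t-\rho_t\circ r_t},\ \sup_{V\in\cV}\cut{T_t(V)-\rho_t\circ P_tV}\Big\}.
\]

\begin{lem}\label{lem:eta}
We have $\E\eta_t\lesssim\delta_1$.
\end{lem}
\begin{proof}
Inequality~\eqref{eq:maximal} gives $\E\xi\lesssim\sqrt{n/K}$. By~\eqref{eq:groth} and linearity in $V$, the quantity $\sup_V\cut{T(V)-p\circ PV}$ is at most twice the largest deviation of $K^{-1}\sum_kf(s_k)f'(a_k)V(s_k')$ from its mean, over at most $2^{3n}$ triples of sign vectors. Its expectation is $\lesssim\sqrt{n/K}$ by~\eqref{eq:maximal}. Moreover, \eqref{eq:max} gives
\[
\cut{(p-\rho)\circ PV}\le\cut{p-\mu\nu^\top}\norm{PV}_{\max}+\norm{\mu\nu^\top-\rho}_1\le\sqrt d\,\lambda+\xi.
\]
The same argument applies to the rewards.
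\end{proof}

\begin{lem}\label{lem:decouple}
(a) For $g\in\Omega_t(C)$ and any matrix $M$, we have $\ip{g,|M|}\le C\norm{\overline M}_*$, where the absolute value is entrywise.

(b) If $C_{\mathrm m}^\pi\le C$, there is $g_t^\pi\in\Omega_t(C)$ with $g_t^\pi\le d_t^\pi$ and $\norm{d_t^\pi-g_t^\pi}_1\le C\eta_t$.
\end{lem}
\begin{proof}
(a) The singular value decomposition of $\overline M$ gives $M(s,a)=\sum_i\sigma_if_i(s)f_i'(a)$ on the support of $\rho$, with $\E_{\muhat}f_i^2=\E_{\nuhat}(f_i')^2=1$. The matrix $g$ vanishes off that support. By Cauchy--Schwarz and the marginal constraints, $\sum_{s,a}g(s,a)|f_i(s)f_i'(a)|\le C$. Now sum over $i$.

(b) Let $g^\pi(s,a)=d^\pi(s,a)\min\{1,\muhat(s)/\mu(s),\nuhat(a)/\nu(a)\}$. It lies in $\Omega(C)$, and the mass removed is at most
\[
\sum_s\mu^\pi(s)\big(1-\muhat(s)/\mu(s)\big)_++\sum_a\nu^\pi(a)\big(1-\nuhat(a)/\nu(a)\big)_+\le C\xi.\qedhere
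\]
\end{proof}

\begin{lem}\label{lem:me}
If $\rank M\le2d$, $\norm M_\infty\le1$ and $\cut{T-\rho\circ M}\le\eta$, then $\norm{\overline{\ME(T)-M}}_*\lesssim d\sqrt\eta$.
\end{lem}
\begin{proof}
By~\eqref{eq:max}, $M$ is feasible in the program defining $M'$. Hence $\cut{\rho\circ(M'-M)}\le2\eta$, and
\begin{equation}\label{eq:frob}
\norm{\overline{M'-M}}_F^2=\ip{\rho\circ(M'-M),M'-M}\le2\eta\cdot2\sqrt{2d}.
\end{equation}
As $\rank M\le2d$, passing to the best approximation of rank $2d$ at most doubles the distance to $M$. The resulting error has rank at most $4d$, so its nuclear norm is at most $2\sqrt d$ times its Frobenius norm.
\end{proof}

\begin{lem}\label{lem:plan}
Suppose that $\norm{\overline{\widehat r_t-r_t}}_*\le\varepsilon_t$, and that $\norm{\overline{\widehat P_tV-P_tV}}_*\le\varepsilon_t$ for all $V\in\cV$ when $t<H$. Then the policy obtained from~\eqref{eq:lp} satisfies
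\[
\subopt_C(\pihat)\le2CH\sum_t(2\varepsilon_t+\eta_t).
\]
\end{lem}
\begin{proof}
Let $F$ be the objective~\eqref{eq:lp} with the true $r_t$ and $P_t$. By Lemma~\ref{lem:decouple}(a), $|\widehat F-F|\le2CH\sum_t\varepsilon_t$ on the feasible set.

Let $V_t\in[0,H]^S$ be the true value functions of $\pihat$. Since $\pihat_t(\cdot\vert s)\propto\widehat g_t(s,\cdot)$, we have $\ip{\widehat g_t\one,V_t}=\ip{\widehat g_t,r_t+P_tV_{t+1}}$. Summing over $t$ gives
\[
J^{\pihat}=\ip{\mu_1,V_1}=\sum_t\ip{\widehat g_t,r_t}-\sum_t\Big[\ip{\widehat g_t\one,V_t}-\ip{\widehat g_{t-1},P_{t-1}V_t}\Big]\ge F(\widehat g).
\]
Now let $C_{\mathrm m}^\pi\le C$, and take $g^\pi$ from Lemma~\ref{lem:decouple}(b). For $V\in[0,1]^S$ and $t\ge2$,
\[
\ip{g_t^\pi\one,V}\le\ip{\mu_t^\pi,V}=\ip{d_{t-1}^\pi,P_{t-1}V}\le\ip{g_{t-1}^\pi,P_{t-1}V}+C\eta_{t-1}.
\]
The penalty for $t=1$ is zero. Thus $F(g^\pi)\ge J^\pi-2CH\sum_t\eta_t$. The lemma follows from $\widehat F(\widehat g)\ge\widehat F(g^\pi)$.
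\end{proof}

We now prove the theorem. The true kernel is a candidate in the exhaustive search, so $\cut{\rho\circ(\widehat PV-PV)}\le2\eta$ for all $V\in\cV$. The matrix $\widehat PV-PV$ has rank at most $2d$ and entries in $[-2,2]$. As in~\eqref{eq:frob}, we get $\norm{\overline{\widehat PV-PV}}_*\lesssim d\sqrt\eta$. Lemma~\ref{lem:me} gives the same bound for $\widehat r$. Lemmas~\ref{lem:plan} and~\ref{lem:eta} and Jensen's inequality complete the proof. \qed

\medskip
For later use, suppose that $\widehat Q_t$ is computed as in line 3 of Algorithm~\ref{alg:capacity} from any $\widehat V_{t+1}\in[0,H-t]^S$, which may depend on the data. Let $\Delta_t=\widehat Q_t-r_t-P_t\widehat V_{t+1}$. Lemma~\ref{lem:me} applies to $M=(r_t+P_t\widehat V_{t+1})/H$ with $\eta=\eta_t$, and clipping does not increase the error in any entry. By Lemma~\ref{lem:decouple}(a), for every $C'>0$,
\begin{equation}\label{eq:residual}
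\norm{\Delta_t}_\infty\le H,\qquad\ip{g,|\Delta_t|}\lesssim C'Hd\sqrt{\eta_t}\quad\text{for all }g\in\Omega_t(C').
\end{equation}
To evaluate a policy $\pi$, take $\widehat V_t(s)=\sum_a\pi_t(a\vert s)\widehat Q_t(s,a)$. Then $\ip{\mu_1,\widehat V_1}-J^\pi=\sum_t\ip{d_t^\pi,\Delta_t}$. The remark after Theorem~\ref{thm:stat} follows from~\eqref{eq:residual} and Lemma~\ref{lem:decouple}(b).

\subsection{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

Fix $t<H$, write $\delta=\delta_{3/2}\le1$, and let $\eta'=\sup_{V,V'\in\cV}|\widehat G(V,V')-G(V,V')|$.

\begin{lem}\label{lem:collision}
We have $\E\eta'\lesssim d\,\delta$.
\end{lem}
\begin{proof}
We first bound $\Phi(\widehat\omega)$ by comparison with the weights
\[
\omega_{kl}=\frac{1}{K(n_0-1)\,\behavior(a_k\vert s_k)}.
\]
Condition on the states $(s_k)$. The groups are then fixed and independent. For a group $I$ at state $s$, we have $\omega_I=(n_0/K)U_I$, where $U_I$ is the average of $\indic\{a_k=a_l\}/\behavior(a_k\vert s)$ over the $\binom{n_0}2$ pairs in $I$. Each term has second moment at most $A$, and has mean $1$ conditionally on either of its two actions. The terms are therefore uncorrelated, and $\E U_I^2\le1+A/\binom{n_0}2\le3$. There are at most $K/n_0$ groups, so
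\[
\E\sum_I\omega_I^2\le3n_0/K.
\]
The conditional mean of $p^\omega$ is $p'(s,a)=\mu'(s)\behavior(a\vert s)$, where $K\mu'(s)$ counts the retained visits to $s$. Since $\norm{\mu'-\muhat}_1\le n_0S/K$,
\[
\cut{p'-\rho}\le\norm{p'-p}_1+\cut{p-\rho}\le n_0S/K+2\xi+\lambda.
\]
Applying~\eqref{eq:groth} and~\eqref{eq:maximal} to the groups, with envelopes $\omega_I$, gives $\E\cut{p^\omega-p'}\lesssim\sqrt{nn_0/K}$. As $K\ge n^{3/2}$, these bounds yield $\E\Phi(\widehat\omega)\le\E\Phi(\omega)\lesssim\delta$.

Next condition on all the pairs $(s_k,a_k)$. This fixes $\widehat\omega$ and $\rho$, and the next states remain independent. The conditional mean of $\widehat G(V,V')$ is $\ip{p^{\widehat\omega},PV\circ PV'}$. It differs from $G(V,V')$ by at most $d\,\Phi(\widehat\omega)$, because $\norm{PV\circ PV'}_{\max}\le d$ by~\eqref{eq:max}. The largest deviation from this mean is attained at sign vectors $V,V'$. By~\eqref{eq:maximal}, its conditional expectation is $\lesssim(n\sum_I\widehat\omega_I^2)^{1/2}\le\Phi(\widehat\omega)$.
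\end{proof}

\begin{lem}\label{lem:subspace}
For all $V\in\cV$, we have $\norm{\overline{\widehat PV-PV}}_*\lesssim\sqrt{d\,(\eta'+\kappa\eta+d^2/\kappa)}$.
\end{lem}
\begin{proof}
For $Z\in\mathcal Z$, put $\widetilde Z=D^{1/2}ZD^{1/2}$ and define the symmetric bilinear form
\[
[M,M']_Z=\ip{\rho\circ M',MDZ}=\trace\big(\overline M\widetilde Z\,\overline{M'}^{\top}\big).
\]
Then $\widehat G_Z(V,V')=[Y(V),Y(V')]_Z$. Let $G_Z(V,V')=[PV,PV']_Z$ and $E(V)=Y(V)-PV$, so that $\cut{\rho\circ E(V)}\le\eta$.

\emph{Step 1: sampling error.} Write $Z_{aa'}=\ip{z_a,z_{a'}}$ with $\norm{z_a}_2^2\le\kappa$. The $(s,a')$ entry of $MDZ$ is $\ip{\sum_a\nuhat(a)M(s,a)z_a,z_{a'}}$. Hence
\[
\norm{MDZ}_{\max}\le\kappa\max_s\sum_a\nuhat(a)|M(s,a)|.
\]
For $M=Y(V)$ and for $M=PV$, this is at most $\kappa$, and so $|[M,E(V')]_Z|\le\kappa\eta$. Consequently, for all $Z\in\mathcal Z$ and $V,V'\in\cV$,
\begin{equation}\label{eq:noiseZ}
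|\widehat G_Z(V,V')-G_Z(V,V')|\le2\kappa\eta,\qquad[E(V),E(V)]_Z\le2\kappa\eta.
\end{equation}
The same holds for the mirror program, since $\sum_s\muhat(s)|Y(V)(s,a)|\le1$ as well.

\emph{Step 2: one program has a small value.} Suppose that $P$ has form (i); form (ii) is symmetric. The slices $P(\cdot\vert\cdot,a)$ span a space of dimension at most $d$. A spanner of these slices gives $PV=U_VW^\top$, where both factors have at most $d$ columns and entries in $[-1,1]$, and $W$ does not depend on $V$. Let
\[
\Sigma=W^\top DW,\qquad\tau=d/\kappa,\qquad Z^*=W(\Sigma+\tau I)^{-1}W^\top.
\]
The diagonal of $Z^*$ is at most $d/\tau=\kappa$. The matrix $D^{1/2}Z^*D^{1/2}$ has rank at most $d$ and eigenvalues in $[0,1]$. Thus $Z^*\in\mathcal Z$. Furthermore,
\[
(G-G_{Z^*})(V,V')=\sum_s\muhat(s)\,U_V(s,\cdot)\,\tau\Sigma(\Sigma+\tau I)^{-1}\,U_{V'}(s,\cdot)^\top,
\]
which is at most $\tau d=d^2/\kappa$ in absolute value. By~\eqref{eq:noiseZ} and~\eqref{eq:groth}, the smaller of the two objective values is at most $2(\eta'+2\kappa\eta+d^2/\kappa)$.

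\emph{Step 3: a small value certifies the estimate.} This step uses only $\rank(PV)\le d$, so by symmetry we may assume that~\eqref{eq:sdp} was the program selected. Let $Z=\widehat Z$. Steps 1 and 2 give $(G-G_Z)(V,V)\lesssim\eta'+\kappa\eta+d^2/\kappa$. Decompose
\[
\overline{\widehat PV-PV}=\overline{E(V)}\,\widetilde Z-\overline{PV}\,(I-\widetilde Z).
\]
By $\trace\widetilde Z\le d$ and~\eqref{eq:noiseZ}, the first term has nuclear norm at most
\[
\norm{\overline{E(V)}\widetilde Z^{1/2}}_F\norm{\widetilde Z^{1/2}}_F\le\sqrt{2d\kappa\eta}.
\]
The second term has rank at most $d$. Since $(I-\widetilde Z)^2\preceq I-\widetilde Z$, its squared Frobenius norm is at most $(G-G_Z)(V,V)$. Its nuclear norm is therefore at most $\sqrt{d\,(G-G_Z)(V,V)}$.
\end{proof}

With $\kappa=d/\sqrt\delta$, Lemmas~\ref{lem:eta} and~\ref{lem:collision} give $\E[\eta'+\kappa\eta+d^2/\kappa]\lesssim d\sqrt\delta$. By Lemmas~\ref{lem:me} and~\ref{lem:subspace} and Jensen's inequality, Lemma~\ref{lem:plan} applies with $\E\varepsilon_t\lesssim d\,\delta^{1/4}$. This proves the theorem. \qed

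\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We construct a random instance and bound the average suboptimality. In this proof, asymptotic notation refers to $N\to\infty$ with $H$ and $\gamma$ fixed.

\paragraph{Parameters.} Let $h=H-3$, and number the steps $0,\dots,h+2$. Fix a prime $q\in[2^h,2^{h+1}]$ and let $\theta=1/(200h)$. Let $b$ be the smallest or the largest multiple of $h$ for which $d=4^b$ satisfies
\[
\log^2N\le d\le N^{\gamma/(4H)}.
\]
These two choices give the two sequences in the theorem. Partition $[b]$ into equal blocks $I_1,\dots,I_h$. Let
\[
\cU=\mathbb Z_N\times\F_q^b,\qquad\cS=\cA=\{0,1\}\times\cU,\qquad n=2Nq^b.
\]
Since $q^b\le d^{H/2}\le N^{\gamma/8}$, we have $K\le N^{3/2-\gamma/2}$ in both regimes for large $N$.

Write a state as $(c,u)$ with $u=(j,z)$, and an action as $(\tilde c,\tilde u)$ with $\tilde u=(\tilde\jmath,\tilde z)$. The action \emph{copies} if $\tilde u=u$. Assign to the elements of $\cU$ binary codewords of length $O(\log n)$ and relative distance at least $1/4$. A greedy search does this in time polynomial in $n$. Let $\agr(u,\tilde u)$ be the fraction of positions where the two codewords agree. This matrix has rank $O(\log n)\le d$. It equals $1$ on the diagonal and is at most $3/4$ elsewhere.

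\paragraph{The MDP.} Draw a fair bit $c^*$, whose branch we call the \emph{trap}, and uniformly random functions $x_1,\dots,x_{h+1}:\mathbb Z_N\to\F_q^b$. The \emph{label} of $u=(j,z)$ at step $t$ is $\ell_t(u)=z+x_t(j)$. A function $\zeta:\cU\to\{0,\pm1\}$ is specified below.
\begin{itemize}
\item At step $0$, the state is uniform and the reward is $0$. The next state is $(\tilde c,u')$ with $u'$ uniform.
\item At step $t\in[h]$, the reward is $\agr(u,\tilde u)$ and the next state is $(c,u')$, with $u'=(j',z')$. If $c\ne c^*$, then $u'$ is uniform. If $c=c^*$, then $j'$ is uniform and $z'$ is determined by
\begin{equation}\label{eq:funnel}
\ell_{t+1}(u')_i=\alpha_i\,\ell_t(u)_i+\tilde\alpha_i\,\ell_t(\tilde u)_i+e_i,\qquad i\in[b].
\end{equation}
Here $\alpha_i$ is uniform in $\F_q\setminus\{0\}$, and $e_i$ is 3-LIN noise of rate $\theta$. For $i\in I_t$ we set $\tilde\alpha_i=-\alpha_i$. For $i\notin I_t$, the coefficient $\tilde\alpha_i$ is an independent uniform nonzero element. These variables are unobserved, and are drawn afresh for each coordinate and each transition.
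\item At step $h+1$, the reward is $\agr(u,\tilde u)$. The next state is $(c',u')$, where $u'$ is uniform and, independently,
\[
\Prob(c'=1)=\tfrac12-\tfrac18\indic\{c=c^*\}\zeta(u)\zeta(\tilde u).
\]
\item At step $h+2$, the reward is the first bit of the state.
\end{itemize}
The reward functions do not depend on the hidden variables.

Let $X$ be the set of $u$ for which $\ell_{h+1}(u)$ has at least $b/2$ zero coordinates. A uniform vector in $\F_q^b$ has that many zeros with probability at most
\[
2^bq^{-b/2}\le d^{-(H-5)/4}\le\sigma\coloneqq d^{-H/6}.
\]
In particular, $|X|\le\sigma|\cU|$.

\paragraph{The behavior policy and $\zeta$.} At steps $0$ and $h+2$, the behavior policy is uniform. At the other steps it plays a fair bit $\tilde c$ and $\tilde u=u+v$, where $v$ is uniform on $\Gamma_0=\{(j,z)\in\cU:j\ne0\}$. Regime (a) has one exception.
\begin{itemize}
\item In regime (a), draw a list $\Gamma$ of $m=\lfloor1/(100\sigma)\rfloor$ independent uniform elements of $\Gamma_0$. At step $h+1$, take $v$ uniform on $\Gamma$. Let $\zeta$ be the indicator of $\{u\in X:u+v\notin X\text{ for all }v\in\Gamma\}$.
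\item In regime (b), let $\zeta$ consist of independent fair signs on $X$ and vanish elsewhere.
\end{itemize}

Let $\pi^*$ play $(1-c^*,u)$ at step $0$, the action equal to the state at steps $1,\dots,h+1$, and a uniform action at the last step. The theorem follows from the next three lemmas.

\begin{lem}\label{lem:valid}
The MDP satisfies the low-rank assumption with rank $d$, and $C_{\mathrm m}^{\pi^*}\le2$. With probability $1-o(1)$, the product discrepancy is at most the value $\lambda$ in Theorem~\ref{thm:hard}.
\end{lem}
\begin{proof}
The kernels at steps $0$ and $h+1$ have form (i) with two terms. Consider $t\in[h]$. For $i\notin I_t$, the law of $\tilde\alpha_i\ell_t(\tilde u)_i$ depends only on whether $\ell_t(\tilde u)_i=0$. The slice $P_t(\cdot\vert\cdot,a)$ is thus determined by the values of $\ell_t(\tilde u)$ on $I_t$ and its zero pattern elsewhere. The number of distinct slices is at most
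\[
q^{b/h}\,2^{b-b/h}\le4^b=d.
\]
This gives form (i), with $w_{t,i}$ the indicators of the classes of actions.

Under the behavior policy, at each step $t\in[h]$ the label $\ell_t(\tilde u)$ is uniform and independent of the state. By~\eqref{eq:funnel}, the state is therefore uniform at steps $0,\dots,h+1$, and the action is uniform at every step. At the last step, $u$ is uniform and each value of the state's bit has probability at least $3/8$. Under $\pi^*$, each marginal is uniform on all or half of its space, and the last state is uniform. Hence $C_{\mathrm m}^{\pi^*}\le2$.

The discrepancy is zero at steps $0$ and $h+2$. At the other steps, diagonalizing by the characters $\chi$ of the group $\cU$ gives
\[
\cut{p_t-\mu_t\nu_t^\top}\le n\norm{p_t-\mu_t\nu_t^\top}_{\mathrm{op}}=\max_{\chi\ne1}|\E_v\chi(v)|.
\]
For $v$ uniform on $\Gamma_0$, this equals $1/(N-1)$, which is $o(\lambda)$ in both regimes. For $v$ uniform on $\Gamma$, use Hoeffding's inequality and a union bound over $\chi$. With probability $1-o(1)$, the maximum exceeds $1/(N-1)$ by $O(\sqrt{\log n/m})=O(d^{1/2-H/12})$. This is $o(d^{-H/20})$ because $H\ge16$.
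\end{proof}

\begin{lem}\label{lem:loss}
The policy $\pi^*$ is optimal. There is a function $\epsilon_0$ of the instance, with $\E\epsilon_0\le1/50$, such that every policy $\pi$ satisfies
\[
J^{\pi^*}-J^\pi\ge\tfrac18\big(\Prob_\pi(\text{enter the trap})-\epsilon_0\big).
\]
\end{lem}
\begin{proof}
We have $J^{\pi^*}=h+3/2$. Condition on a trajectory up to the action at step $h+1$. If some action at steps $1,\dots,h+1$ fails to copy, the expected return is at most $J^{\pi^*}-1/4+1/8$. Otherwise it is $J^{\pi^*}-\frac18\indic\{c=c^*\}\zeta(u_{h+1})^2$. In particular, $\pi^*$ is optimal.

Let $\epsilon_0$ be the probability that $\zeta(u_{h+1})=0$ under the policy that enters the trap and always copies. Under any other policy, the probability of entering the trap, always copying and following a given path $u_1,\dots,u_{h+1}$ is no larger. This proves the displayed inequality.

It remains to bound $\E\epsilon_0$. When $\tilde u=u$, rule~\eqref{eq:funnel} sends a coordinate in $I_t$ to $e_i$, and sends any zero coordinate to $e_i$. Each coordinate of the final label is thus nonzero with probability at most $h\theta$. By Markov's inequality, $\Prob(u_{h+1}\notin X)\le2h\theta=1/100$. This settles regime (b).

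For regime (a), note that under copying the law of $(j_{h+1},\ell_{h+1}(u_{h+1}))$ does not depend on the functions $x_t$. For fixed $v\in\Gamma_0$, the first component of $u_{h+1}+v$ differs from $j_{h+1}$. Its label is therefore uniform when we average over $x_{h+1}$, and it lies in $X$ with probability at most $\sigma$. A union bound over $\Gamma$ adds at most $m\sigma\le1/100$.
\end{proof}

\begin{lem}\label{lem:hidden}
The policy output by a polynomial-time algorithm enters the trap with probability $1/2+o(1)$, on average over the instance and the data.
\end{lem}
\begin{proof}
For $0\le i\le b$, let $\mathcal D_i$ be the joint law of $c^*$ and the algorithm's input after two changes to the MDP. We set $\zeta=0$, and we draw the coordinates $i+1,\dots,b$ of $z'$ uniformly instead of by~\eqref{eq:funnel}. Let $\mathsf p_i$ be the probability under $\mathcal D_i$ that the output policy chooses the branch $c^*$. Under $\mathcal D_0$ the input is independent of $c^*$, so $\mathsf p_0=1/2$.

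\emph{Step 1: the true law is within $o(1)$ of $\mathcal D_b$ in total variation.} In regime (a) the laws are equal, because $\zeta(u)\zeta(u+v)=0$ for all $v\in\Gamma$. In regime (b), condition on $c^*$ and the functions $x_t$. The likelihood ratio of one trajectory under $\zeta$, relative to $\zeta=0$, is
\[
1-\tfrac14(2c'-1)\indic\{c=c^*\}\zeta(u)\zeta(\tilde u).
\]
Let $\zeta'$ be an independent copy of $\zeta$, and put $f=\zeta\zeta'$ and $\Upsilon=\sum_uf(u)$. Under $\zeta=0$, the product of the two ratios has mean
\[
1+\frac1{32}\E_{u,\tilde u}[f(u)f(\tilde u)]
=1+\frac{\Upsilon^2-\sum_j\big(\sum_zf(j,z)\big)^2}{32\,|\cU|^2(1-1/N)}\le1+\frac{\Upsilon^2}{16|\cU|^2}.
\]
Here $\Upsilon$ is a sum of $|X|$ independent fair signs, so $\E e^{s\Upsilon^2}\le(1-2s|X|)^{-1/2}$ for $0\le2s|X|<1$. The chi-square divergence of the mixture over $\zeta$ therefore satisfies
\[
1+\chi^2\le\E\exp\Big(\frac{K\Upsilon^2}{16|\cU|^2}\Big)\le\Big(1-\frac{K\sigma}{4n}\Big)^{-1/2}=1+o(1).
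\]

\emph{Step 2: simulating consecutive laws.} Take a 3-LIN instance on the $N'=(h+1)N$ variables $(t,j)\in[h+1]\times\mathbb Z_N$, with $\lfloor(N')^{3/2-\gamma/4}\rfloor$ equations. Given $i\in[b]$, we generate $\mathcal D_i$ if the instance is planted and $\mathcal D_{i-1}$ if it is null. The secret plays the role of the values $x_t(j)_i$. We draw $c^*$, $\Gamma$ and all other coordinates of the functions $x_t$ ourselves.

For $t\in[h]$, say that an equation has \emph{type} $(t,j)$ if its variables are, in order, $(t,j)$, $(t,\tilde\jmath)$ and $(t+1,j')$ for some $\tilde\jmath,j'$. If $i\in I_t$, we also require $c_2=-c_1$. For such an equation, put
\[
\alpha_i=-c_1/c_3,\qquad\tilde\alpha_i=-c_2/c_3,\qquad y'=-y/c_3.
\]
Given the type, $\tilde\jmath$ is uniform on $\mathbb Z_N\setminus\{j\}$, the index $j'$ is uniform, and $(\alpha_i,\tilde\alpha_i)$ has the law required in~\eqref{eq:funnel}. These three are independent.

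Generate the trajectories one at a time. Only the transitions in the trap at steps $t\in[h]$ involve the secret. At such a step, from $u=(j,z)$, read the next unused equation of type $(t,j)$. Take $\tilde\jmath$ and $j'$ from it, draw $\tilde c$ and $\tilde z$ uniformly, and set
\[
z_i'=\alpha_iz_i+\tilde\alpha_i\tilde z_i+y'.
\]
Generate the coordinates below $i$ by~\eqref{eq:funnel}, and those above $i$ uniformly. In the planted case,
\[
y'=\alpha_ix_t(j)_i+\tilde\alpha_ix_t(\tilde\jmath)_i-x_{t+1}(j')_i+e_i,
\]
where $e_i=-e/c_3$ is independent noise with the same law as $e$. Coordinate $i$ then obeys~\eqref{eq:funnel}. In the null case, $z_i'$ is uniform and independent of everything drawn before it.

Given the secret, the equations of each type form independent i.i.d.\ sequences, and each equation is read at most once. The simulation is thus exact unless some type runs out. The demand for a type is binomial with mean at most $K/N\le N^{1/2-\gamma/2}$. The supply is binomial with mean $\Omega(N^{1/2-\gamma/4})$. By Chernoff bounds and a union bound, some type runs out with probability $e^{-N^{\Omega(1)}}$.

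\emph{Step 3: applying the hypothesis.} Consider the following polynomial-time test. Choose $i$ uniformly, run the simulation and the algorithm, sample the first action of the output policy, and accept if it selects $c^*$. Its advantage is $|\mathsf p_b-\mathsf p_0|/b$, up to $e^{-N^{\Omega(1)}}$.

Suppose that this advantage exceeds $1/\log^2N$ for infinitely many $N$. Given $\lfloor(N')^{3/2-\gamma/8}\rfloor$ equations, split them into $N^{\Omega(1)}$ batches of the size above. Shift the secret of each batch by a fresh uniform vector, which only requires updating the values $y$. The batches become independent instances, all planted or all null. Comparing the acceptance frequency on them with that on freshly generated null instances gives advantage $1-o(1)$. This contradicts the hypothesis. Since $b\le\log N$, we conclude that $|\mathsf p_b-\mathsf p_0|=o(1)$.
\end{proof}

By Lemmas~\ref{lem:loss} and~\ref{lem:hidden}, the suboptimality averaged over the instance and the data is at least $\frac18(\frac12-\frac1{50})-o(1)=0.06-o(1)$. By Lemma~\ref{lem:valid}, the instances violating the discrepancy bound contribute $o(1)$. For large $N$, some valid instance therefore has expected suboptimality at least $1/20$. \qed

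\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

Let $\Lambda=dL^2$. The following lemma bounds the concentration that one step can create.

\begin{lem}\label{lem:growth}
Let $t<H$. Suppose that $g\in\Omega_t(L)$ is supported on unpruned states and actions, and that $V\in[0,1]^S$ vanishes on the states pruned at step $t+1$. Then
\[
\ip{g,P_tV}\le\Lambda\ip{\muhat_{t+1},V}+6dL\sqrt{\eta_t}.
\]
\end{lem}
\begin{proof}
Suppose that $P=P_t$ has form (i); for form (ii), exchange the roles of $s$ and $a$. The matrix
\[
B^*(a,s')=\nuhat(a)\sum_s\muhat(s)P(s'\vert s,a)
\]
is nonnegative and has rank at most $d$. For sign vectors $f$ and $V'$, we have $f^\top(\widehat B-B^*)V'=\one^\top(T(V')-\rho\circ PV')f\le\eta$. Hence $\cut{\widehat B-B^*}\le2\eta$, and the column sums of $B^*$ are within $\eta$ of $\muhat_{t+1}$ in $\ell_1$.

Scale down the columns of $B^*$ until their sums are at most $\muhat_{t+1}$. This changes it by at most $\eta$ in $\ell_1$. Call the result $B'$. By Cauchy--Schwarz, the matrix with entries $B'(a,s')/\sqrt{\nuhat(a)\muhat_{t+1}(s')}$ has operator norm at most $1$, and so it has nuclear norm at most $d$. Its singular value decomposition shows that $B'$ is feasible in~\eqref{eq:prune}. The minimizer $B$ thus satisfies $\cut{\widehat B-B}\le3\eta$ and $\cut{B^*-B}\le5\eta$.

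Let $M=PV$, $v=\ip{\muhat_{t+1},V}$ and $w(a)=\sum_s\muhat(s)M(s,a)$. For unpruned $a$ and $s'$, we have $B(a,s')\le L\nuhat(a)\muhat_{t+1}(s')$. Every set $\cA'$ of unpruned actions therefore satisfies
\[
\sum_{a\in\cA'}\nuhat(a)w(a)=\one_{\cA'}^\top B^*V\le L\nuhat(\cA')\,v+5\eta.
\]
Take $\cA'$ to be the unpruned actions with $w(a)>Lv+\sqrt\eta$. Then $\nuhat(\cA')\le5\sqrt\eta$. Choose a spanner $\{M(\cdot,a_i)\}$ among the columns of the other unpruned actions. Since $M\ge0$, each of these actions satisfies $M(s,a)\le\sum_iM(s,a_i)$. It follows that
\[
\ip{g,M}\le L\nuhat(\cA')+L\sum_iw(a_i)\le5L\sqrt\eta+dL(Lv+\sqrt\eta).\qedhere
\]
\end{proof}

We compare the learned policy and the comparator with $\ip{\mu_1,\widehat V_1}$.

\paragraph{The learned policy.} Let $y_t(s)$ be the probability that $\pihat$ is at $s$ at step $t$ and has met no pruned state up to and including that step. For a measure $y$ on states, write $y\pihat_t$ for the matrix with entries $y(s)\pihat_t(a\vert s)$. Put
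\[
y_t'=\min\{y_t,\Lambda^{t-1}\muhat_t\},\qquad\Xi_t=\norm{y_t-y_t'}_1.
\]
The capacities ensure that $\Lambda^{1-t}y_t'\pihat_t$ lies in $\Omega_t(L)$ and is supported on unpruned states and actions. Let $V$ be the indicator of $\{y_{t+1}>\Lambda^t\muhat_{t+1}\}$. Lemma~\ref{lem:growth} gives
\[
\Xi_{t+1}=\ip{y_t\pihat_t,P_tV}-\Lambda^t\ip{\muhat_{t+1},V}\le\Xi_t+6dL\Lambda^{t-1}\sqrt{\eta_t}.
\]
As $\Xi_1\le\eta_1$ and $\Lambda\ge4$, Lemma~\ref{lem:eta} yields $\E\Xi_t\lesssim\Lambda^{t}\sqrt{\delta_1}$.

Because $\widehat V_{t+1}$ vanishes on pruned states, we have $\ip{y_t,\widehat V_t}=\ip{y_t\pihat_t,r_t+\Delta_t}+\ip{y_{t+1},\widehat V_{t+1}}$. Rewards are nonnegative, so $J^{\pihat}\ge\sum_t\ip{y_t\pihat_t,r_t}$. Summing over $t$ and using~\eqref{eq:residual}, we obtain
\begin{equation}\label{eq:learned}
\ip{\mu_1,\widehat V_1}-J^{\pihat}\le\sum_t\ip{y_t\pihat_t,|\Delta_t|}\lesssim\sum_t\big(\Lambda^{t-1}LHd\sqrt{\eta_t}+H\,\Xi_t\big).
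\end{equation}

\paragraph{The comparator.} Let $C_{\mathrm m}^\pi\le C$. Telescoping gives
\[
J^\pi-\ip{\mu_1,\widehat V_1}=\sum_t\sum_{s,a}d_t^\pi(s,a)\big[\widehat Q_t(s,a)-\widehat V_t(s)-\Delta_t(s,a)\big],
\]
and each bracket is at most $H$. The actions whose capacity is exhausted at step $t$ have $\nuhat_t$-mass at most $1/L$. If $s$ and $a$ are unpruned and $a$ is not exhausted, the greedy assignment ensures $\widehat V_t(s)\ge\widehat Q_t(s,a)$. Under the measure $g_t^\pi$ of Lemma~\ref{lem:decouple}(b), all other pairs have mass at most $C(3d+d+1)/L$. Together with~\eqref{eq:residual}, this gives
\begin{equation}\label{eq:comparator}
J^\pi-\ip{\mu_1,\widehat V_1}\lesssim CH\sum_t\big(\eta_t+d\sqrt{\eta_t}+d/L\big).
\end{equation}
The right-hand sides of~\eqref{eq:learned} and~\eqref{eq:comparator} do not depend on $\pi$. Adding them, taking expectations and using $C\le L$ proves the theorem. \qed

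\end{document}
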